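\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\itp}{^{-\mathrm T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Long-Horizon Winning Conditions for the Elliptic-Orbit Target-Attacker-Defender Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines who wins the linear quadratic orbital Target-Attacker-Defender game when it lasts many revolutions. We assume linearized dynamics, a non-maneuvering target, equilibrium play, and positive definite weights satisfying a simple solvability condition. For almost every initial state, one player wins all sufficiently long games, and this player does not depend on the weights. When uncontrolled motion produces neither capture nor interception, the winner is found by comparing two ratios: the attacker's semi-major-axis offset from the target over the capture radius, and its offset from the defender over the interception radius. The attacker wins if the first is smaller and loses if it is larger. For hovering initial states, this comparison does not depend on the eccentricity. Eccentricity does matter in a tie, which occurs when the radii are equal and a drift-free escort opposes a drifting attacker. On a noncircular orbit, for almost every such state without uncontrolled contact, the game ends near apoapsis and the winner of the $N$-revolution game is eventually constant. On a circular orbit, we exhibit escort states for which each player wins for a positive proportion of all $N$, given by an arccosine formula.
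\end{abstract}

\section{Introduction}

In the Target-Attacker-Defender (TAD) game, an attacker tries to reach a target before a defender reaches the attacker. Orbital versions of this game are often solved by the linear quadratic (LQ) method, which supplies feedback strategies for a prescribed game time. The quadratic cost does not say who wins. The winner is decided by which of two distances first falls to a prescribed radius along the equilibrium trajectories.

Li et al.\ \cite{li} formulated the game with a non-maneuvering target on a circular orbit and studied numerically how the weights and initial positions affect its outcome. Fu et al.\ \cite{fu} solved the elliptic-orbit game in closed form, building on the two-player solution of Ref.~\cite{fu2}. For hovering initial states, they described the attacker's winning set through two one-parameter families of ellipsoids. These depend on the weights, the eccentricity, and the game time, and they are tested epoch by epoch. In a one-revolution example, Fu et al.\ also observed that the winner was the same for six eccentricities between $0$ and $0.5$. More recently, Drucker and Shaferman \cite{drucker} solved a two-player LQ game with a prescribed terminal speed, and Iskender \cite{iskender} derived capture and escape certificates for a two-player game with bounded thrust. Eddy et al.\ \cite{eddy} used large simulation campaigns to find which parameters decide pursuit and guarding games. To our knowledge, the winner of the orbital TAD game has not been identified for long game times.

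This leads to the question studied here: does the winner settle down as the game time grows, and if so, can the weights or the eccentricity still change it? We answer it for the linear model of Ref.~\cite{fu} under equilibrium play, with the admissible weights defined in Section~\ref{sec2}. The main contributions are as follows:
\begin{enumerate}[label=(\arabic*)]
\item For almost every initial state, hovering or not, the winner settles down and does not depend on the weights. In the absence of uncontrolled contact, one inequality between semi-major-axis offsets identifies it (Theorem~\ref{th1}). For hovering states, the two families of ellipsoids are then replaced by a slab that does not depend on the eccentricity.
\item When the two sides of that inequality are equal and nonzero, an explicit periodic function breaks the tie, provided it does not degenerate (Theorem~\ref{th2}). Here the circular orbit is exceptional. For an escorting defender without uncontrolled contact, the winner of the $N$-revolution game almost always settles down if $e>0$, but it can change infinitely often if $e=0$ (Theorem~\ref{th3}).
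\end{enumerate}

The derivation uses the known solution of the Tschauner-Hempel (TH) equations \cite{ya} and the known drift-free condition for formations \cite{inalhan}. The separation of secular and short-period terms is a classical idea in power-limited transfers \cite{edelbaum,fernandes}, and the one-player rendezvous problem was solved by Sengupta and Vadali \cite{sengupta}. What is new is the analysis of the two competing entry epochs.

Section~\ref{sec2} states the problem. Section~\ref{sec3} expands the equilibrium trajectories, and Section~\ref{sec4} derives the winning conditions. Section~\ref{sec5} applies them to two scenarios, and Section~\ref{sec6} concludes.

\section{Problem Statement}\label{sec2}

This section recalls the model of Ref.~\cite{fu} and fixes the assumptions.

\subsection{Controlled Tschauner-Hempel Equations}

The target follows a Keplerian orbit with eccentricity $0\le e<1$, semilatus rectum $p$, and true anomaly $f$. Let $\rho=1+e\cos f$ and $\beta=p^3/\mu$, where $\mu$ is the gravitational parameter. Let $x,y,z$ be the radial, along-track, and normal coordinates relative to the target, multiplied by $\rho$. With primes denoting derivatives in $f$,
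\begin{equation}\label{TH}
x''-\frac{3x}{\rho}-2y'=\frac{\beta u_x}{\rho^3},\qquad
y''+2x'=\frac{\beta u_y}{\rho^3},\qquad
z''+z=\frac{\beta u_z}{\rho^3}.
\end{equation}
We write this as $X'=AX+Bu$, with $X=[x,y,z,x',y',z']\tp$.

The system is controllable in the following sense: if $\psi'=-A\tp\psi$ and $B\tp\psi=0$ on an interval, then $\psi=0$. Indeed, the last three components of $\psi$ vanish there, and their derivatives then equal minus the first three.

\subsection{TAD Game and Its Outcome}

The attacker is player 1 and the defender is player 2. Their states are $X_a$ and $X_d$. We call $X_1=X_a$ and $X_2=X_d-X_a$ the two \emph{channels}, and denote their position parts by $\bm r_1$ and $\bm r_2$. The attacker minimizes, and the defender maximizes,
\[
J=\tfrac12\left(X_1\tp S_aX_1-X_2\tp S_{da}X_2\right)\Big|_{f_f}
+\tfrac12\int_{f_0}^{f_f}\left(r_a\|u_a\|^2-r_d\|u_d\|^2\right)\mathrm df .
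\]
Throughout, the weights are \emph{admissible}:
\begin{equation}\label{adm}
S_a\succ0,\quad S_{da}\succ0,\quad r_a,r_d>0,\qquad\text{and either } r_a\ge r_d \text{ or } S_a\succeq S_{da}.
\end{equation}
The weights simulated in Ref.~\cite{fu} satisfy both alternatives. Appendix A shows that the feedback equilibrium then exists for every game time.

Along the equilibrium, $u_a=-B\tp(\lambda-\nu)/r_a$ and $u_d=B\tp\nu/r_d$. The costates solve the adjoint equation with $\lambda(f_f)=S_aX_1(f_f)$ and $\nu(f_f)=-S_{da}X_2(f_f)$ \cite{fu}. Setting $\psi_1=-(\lambda-\nu)/r_a$ and $\psi_2=\nu/r_d-\psi_1$ gives
\begin{equation}\label{can}
X_i'=AX_i+BB\tp\psi_i,\qquad \psi_i'=-A\tp\psi_i\qquad(i=1,2).
\end{equation}
The channels are coupled only at $f_f$, where
\begin{equation}\label{term}
X_1=S_a^{-1}\left[r_d(\psi_1+\psi_2)-r_a\psi_1\right],\qquad
X_2=-r_dS_{da}^{-1}(\psi_1+\psi_2).
\end{equation}
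We abbreviate Eq.~\eqref{term} as $X_i=\sum_j\Lambda_{ij}\psi_j$, with constant matrices $\Lambda_{ij}$.

Let $R_1>0$ be the capture radius and $R_2>0$ the interception radius. We assume $\|\bm r_i(f_0)\|>R_i$. The \emph{entry epoch} $f_i$ is the first $f\in[f_0,f_f]$ with $\|\bm r_i(f)\|\le R_i$, and $f_i=\infty$ if there is none. As in Ref.~\cite{fu}, the attacker wins if $f_1<f_2$, and the defender wins if $f_2<f_1$.

Let $\bm r_i^0(f)$ be the position along the uncontrolled solution starting from $X_i(f_0)$. Channel $i$ is \emph{clear} if $\|\bm r_i^0(f)\|>R_i$ for all $f\ge f_0$.

We fix the orbit, the weights, the radii, $f_0$, and the initial states, and put
\[
T=f_f-f_0,\qquad t=f-f_0,\qquad s=f_f-f,\qquad \tau=t/T .
\]
All estimates concern $T\to\infty$. The constants $C$, and those in $O(\cdot)$, may depend on the fixed data but not on $T$ or $f$.

\section{Equilibrium Trajectories over Many Revolutions}\label{sec3}

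In this section, Eq.~\eqref{can} is transformed exactly into a system with constant coefficients, which is then solved.

\subsection{Drift Coordinates}

Let $L(f)=\int_0^f\rho^{-2}\,\mathrm d\theta$. The following positions define a basis of uncontrolled solutions. It is the basis of Ref.~\cite{ya} up to axis conventions and constant linear combinations:
\begin{align*}
w&=[e\rho\sin f,\ \rho^2,\ 0]\tp, & v_0&=[1,0,0]\tp-\tfrac32Lw,\\
v_1&=[\rho\cos f,\ -(1+\rho)\sin f,\ 0]\tp, & v_2&=[\rho\sin f,\ (1+\rho)\cos f,\ 0]\tp,\\
v_3&=[0,0,\cos f]\tp, & v_4&=[0,0,\sin f]\tp .
\end{align*}
The solution $w$ is a time shift along the target's orbit. Its norm satisfies
\begin{equation}\label{wmin}
\|w\|\ge\rho^2\ge\omega:=(1-e)^2,\qquad \|w(\pi)\|=\omega .
\end{equation}
Differentiation shows that uncontrolled motion conserves
\begin{equation}\label{kappa}
\kappa=(2+3e\cos f+e^2)\,x+e\rho\sin f\,x'+\rho^2y' .
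\end{equation}
Evaluating at $f=0$ gives $\kappa=(1-e^2)/2$ on $v_0$ and $\kappa=0$ on the other five solutions. The linearized semi-major-axis offset is $\delta a=2\kappa/(1-e^2)^2$.

The function $L-(1-e^2)^{-3/2}f$ is $2\pi$-periodic. Hence $\hat v_0=-\frac23(1-e^2)^{3/2}v_0$ equals $fw$ plus a periodic function. The fundamental matrix built from $w,\hat v_0,v_1,\dots,v_4$ is therefore $F(f)(I+fM)$, where $F$ is invertible and $2\pi$-periodic and the only nonzero entry of $M$ is $M_{12}=1$.

Define $c=[\xi,\eta,\zeta\tp]\tp=F^{-1}X$, with $\zeta\in\mathbb R^4$, and $q=F\tp\psi$. The \emph{drift rate} is
\begin{equation}\label{eta}
\eta=-3(1-e^2)^{-5/2}\kappa ,
\end{equation}
and Eq.~\eqref{can} becomes
\begin{equation}\label{cq}
c'=Mc+Hq,\qquad q'=-M\tp q,\qquad H=F^{-1}BB\tp F\itp .
\end{equation}

\subsection{Removal of the Periodic Terms}

Let $\bar H$ be the mean of $H$ over one period. Its lower-right $5\times5$ block is positive definite. To see this, take a constant vector $q$ whose first component is zero. Then $M\tp q=0$, so $F\itp q$ solves the adjoint equation. If $q\tp\bar Hq=0$, then $B\tp F\itp q\equiv0$, and controllability gives $q=0$.

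We may thus add a constant vector times $\eta$ to $\zeta$, and a constant linear form in $(\eta,\zeta)$ to $\xi$, so that
\[
\bar H=\diag(h_\xi,h_\eta,H_\zeta),\qquad h_\xi\ge0,\quad h_\eta>0,\quad H_\zeta\succ0 .
\]
These changes commute with $M$ and preserve $\eta$ and the first column of $F$. We adopt them and write the first three rows of $F$ as $[\,w\ \ F_\eta\ \ F_\zeta\,]$.

Let $\mathcal I$ send a periodic function of zero mean to its primitive of zero mean, and let $\mathcal LZ=MZ+ZM\tp$. Since $\mathcal L^3=0$, the periodic matrix
\[
\Gamma=(\mathcal I+\mathcal I^2\mathcal L+\mathcal I^3\mathcal L^2)(H-\bar H)
\]
satisfies $\Gamma'=M\Gamma+\Gamma M\tp+H-\bar H$. By Eq.~\eqref{cq}, the variable $\bar c=c-\Gamma q$ obeys, without approximation,
\begin{equation}\label{auto}
\bar c'=M\bar c+\bar Hq,\qquad q'=-M\tp q .
\end{equation}

\subsection{Expansion of the Trajectories}

In components, Eq.~\eqref{auto} reads $\bar\xi'=\bar\eta+h_\xi q_\xi$, $\bar\eta'=h_\eta q_\eta$, $\bar\zeta'=H_\zeta q_\zeta$, and $q_\eta'=-q_\xi$, with $q_\xi$ and $q_\zeta$ constant. Let subscripts $0$ and $f$ denote initial and final values. Integration gives, in either channel,
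\begin{equation}\label{qsol}
\begin{gathered}
q_\xi=\frac{\bar\xi_f-\bar\xi_0-T(\bar\eta_0+\bar\eta_f)/2}{h_\eta T^3/12+h_\xi T},\qquad
q_\eta=\frac{\bar\eta_f-\bar\eta_0}{h_\eta T}+q_\xi\Big(\frac T2-t\Big),\\
q_\zeta=\frac1T H_\zeta^{-1}(\bar\zeta_f-\bar\zeta_0).
\end{gathered}
\end{equation}
The boundary conditions are
\begin{equation}\label{bc}
\bar c_i(f_0)=c_i(f_0)-\Gamma(f_0)q_i(f_0),\qquad
\bar c_i(f_f)=\Big(\sum_jF^{-1}\Lambda_{ij}F\itp q_j-\Gamma q_i\Big)\Big|_{f_f}.
\end{equation}

Let $Q$ be the maximum of $\|q_i(f)\|$ over both channels and all $f\in[f_0,f_f]$. The matrices in Eq.~\eqref{bc} are periodic and hence bounded. Equations \eqref{qsol} and \eqref{bc} therefore give $Q\le C(1+Q)/T$, so $Q=O(1/T)$. Consequently,
\[
\bar c_i(f_0)=c_i(f_0)+O(1/T),\qquad \bar c_i(f_f)=O(1/T).
\]

From now on, $\xi_i,\eta_i,\zeta_i,\kappa_i$ denote the \emph{initial} values in channel $i$. Substituting back into Eq.~\eqref{qsol} yields $q_\xi=-6\eta_i/(h_\eta T^2)+O(T^{-3})$ and
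\begin{equation}\label{k}
Tq_i(f)=k_i(\tau)+O(1/T),\qquad
k_i(\tau)=\begin{bmatrix}0\\ (6\tau-4)\eta_i/h_\eta\\ -H_\zeta^{-1}\zeta_i\end{bmatrix}.
\end{equation}
Integrating Eq.~\eqref{auto} then gives $\bar\eta=(1-\tau)(1-3\tau)\eta_i+O(1/T)$ and $\bar\zeta=(1-\tau)\zeta_i+O(1/T)$.

It remains to find $\bar\xi$. With $[\,\cdot\,]_2$ denoting the second component, define
\begin{equation}\label{mn}
n_i=-[\Gamma(f_0)k_i(0)]_2,\qquad
m_i=\Big[\sum_jF^{-1}(f_f)\Lambda_{ij}F\itp(f_f)k_j(1)-\Gamma(f_f)k_i(1)\Big]_2 .
\end{equation}
By Eqs.~\eqref{bc} and \eqref{k}, $T\bar\eta_0=T\eta_i+n_i+O(1/T)$ and $T\bar\eta_f=m_i+O(1/T)$. The function $\bar\xi$ is a cubic polynomial in $\tau$, and $Th_\xi q_\xi=O(1/T)$. Up to $O(1/T)$, its end values are $\xi_i$ and $0$, and its end slopes in $\tau$ are $T\eta_i+n_i$ and $m_i$. Cubic Hermite interpolation and $c_i=\bar c_i+O(1/T)$ now prove the following result.

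\begin{proposition}\label{pr1}
For admissible weights, the equilibrium controls are $O(1/T)$, and uniformly on $[f_0,f_f]$,
\begin{equation}\label{exp}
\begin{aligned}
\bm r_i(f)={}&\left[(T\eta_i+n_i)\tau(1-\tau)^2+\xi_i(1-\tau)^2(1+2\tau)-m_i\tau^2(1-\tau)\right]w(f)\\
&+(1-\tau)\left[(1-3\tau)\eta_iF_\eta(f)+F_\zeta(f)\zeta_i\right]+O(1/T).
\end{aligned}
\end{equation}
The coefficient $m_i$ is linear in the initial states and $2\pi$-periodic in $f_f$.
\end{proposition}

\noindent\textit{Remark 1:} The weights enter the explicit part of Eq.~\eqref{exp} only through $m_i$. A drifting channel first coasts, then travels a distance of order $T$ along the orbit, and finally returns. If coasting produces no contact, the game is a race between the two returns.

\section{Long-Horizon Winning Conditions for the TAD Game}\label{sec4}

In this section, we locate the two entry epochs and compare them.

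\subsection{Entry Epochs}

Every explicit term of Eq.~\eqref{exp} contains the factor $1-\tau=s/T$. Therefore,
\begin{equation}\label{basic}
\left|\frac{\|\bm r_i(f)\|}{R_i}-\frac{|\eta_i|}{R_i}\,\frac{ts^2}{T^2}\,\|w(f)\|\right|\le C\,\frac{s+1}{T}.
\end{equation}
If $\eta_i=0$, it follows that $\|\bm r_i\|<R_i$ at $s=c_0T$, for a small constant $c_0>0$ and all large $T$.

Suppose that $\eta_i\ne0$, and set
\begin{equation}\label{ell}
\ell_i=\sqrt{\frac{R_iT}{\omega|\eta_i|}}
=\sqrt{\frac{(1+e)^{5/2}(1-e)^{1/2}R_iT}{3|\kappa_i|}} .
\end{equation}
The main term in Eq.~\eqref{basic} is $(s/\ell_i)^2(1-s/T)\|w\|/\omega$, and $\ell_i/T=O(1/\ell_i)$. Given a constant $K>0$, choose $f\equiv\pi\pmod{2\pi}$ with $\ell_i-K-2\pi\le s\le\ell_i-K$. At this epoch,
\[
\|\bm r_i\|/R_i\le1-K/\ell_i+C(\ell_i+1)/T<1
\]
if $K$ is large enough. Thus $f_f-f_i\ge\ell_i-O(1)$.

If channel $i$ is also clear, an earlier entry is excluded in three steps.
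\begin{enumerate}[label=(\arabic*)]
\item For $t_1\le t\le T/2$, Eq.~\eqref{basic} gives $\|\bm r_i\|/R_i\ge\omega|\eta_i|t_1/(4R_i)-2C$. Fix $t_1$ so that this exceeds $1$.
\item For $0\le t\le t_1$, we have $\bm r_i=\bm r_i^0+O(1/T)$, because the controls are $O(1/T)$. Since the channel is clear, there is no entry here for large $T$.
\item For $\ell_i\le s\le T/2$, we have $\|\bm r_i\|/R_i\ge\phi(s):=(s/\ell_i)^2(1-s/T)-2Cs/T$. Here $\phi(\ell_i)=1-O(1/\ell_i)$, and for large $T$,
\[
\frac{\mathrm d\phi}{\mathrm ds}=\frac{s}{\ell_i^2}\Big(2-\frac{3s}{T}\Big)-\frac{2C}{T}\ge\frac1{4\ell_i}.
\]
Hence $\phi>1$ on $[\ell_i+K,T/2]$ if $K$ is large enough.
\end{enumerate}

It follows that $f_f-f_i=\ell_i+O(1)$. Evaluating Eq.~\eqref{basic} at $f_i$, where $\|\bm r_i\|=R_i$, gives $\|w(f_i)\|=\omega+O(T^{-1/2})$. By Eq.~\eqref{wmin},
\[
\|w\|-\omega\ge\rho^2-(1-e)^2\ge2e(1-e)(1+\cos f).
\]
For $e>0$, this forces $1+\cos f_i=O(T^{-1/2})$. We have proved the following.

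\begin{proposition}\label{pr2}
For admissible weights and all large $T$, the epoch $f_i$ is finite. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item If $\kappa_i=0$, then $f_f-f_i\ge c_0T$ for a constant $c_0>0$.
\item If $\kappa_i\ne0$, then $f_f-f_i\ge\ell_i-O(1)$.
\item If $\kappa_i\ne0$ and channel $i$ is clear, then $f_f-f_i=\ell_i+O(1)$. If in addition $e>0$, then $f_i$ is within $O(T^{-1/4})$ of an apoapsis passage.
\end{enumerate}
\end{proposition}

\subsection{Winning Conditions for Almost Every Initial State}

Let $\{i,j\}=\{1,2\}$, and consider two conditions on player $i$:
\begin{enumerate}[label=(\alph*)]
\item For some $\hat f>f_0$, $\|\bm r_i^0(\hat f)\|<R_i$, while $\|\bm r_j^0\|>R_j$ on $[f_0,\hat f]$.
\item Channel $j$ is clear, and
\begin{equation}\label{law}
\frac{|\kappa_i|}{R_i}<\frac{|\kappa_j|}{R_j}.
\end{equation}
\end{enumerate}
Under (a), player $i$ wins for large $T$, because the equilibrium converges to uncontrolled motion uniformly on $[f_0,\hat f]$.

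Under (b), $\kappa_j\neq0$, and Proposition~\ref{pr2} gives $f_f-f_j=\ell_j+O(1)$. If $\kappa_i=0$, then $f_f-f_i\ge c_0T$, which is larger for large $T$. Otherwise $f_f-f_i\ge\ell_i-O(1)$, and $\ell_i-\ell_j$ is a positive multiple of $\sqrt T$. In both cases $f_i<f_j$.

We next show that these conditions cover almost every initial state. Let $b_i\in[f_0,\infty]$ be the entry epoch of $\bm r_i^0$. Multiply $X_i(f_0)$ by a factor $\alpha>0$. The resulting epoch $b_i(\alpha)$ is nondecreasing in $\alpha$ and has two properties:
\begin{enumerate}[label=(\arabic*)]
\item It takes each finite value $b>f_0$ at most once, since $\alpha\|\bm r_i^0(b)\|=R_i$ there.
\item It is continuous outside a countable set. At a continuity point with $b_i(\alpha)<\infty$, the trajectory $\alpha\bm r_i^0$ is strictly inside the ball at the epochs $b_i(\tilde\alpha)$, $\tilde\alpha>\alpha$, and these tend to $b_i(\alpha)$ as $\tilde\alpha\downarrow\alpha$.
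\end{enumerate}
Apply Fubini's theorem, using polar coordinates in each channel. For almost every initial state with $\min(b_1,b_2)<\infty$, we obtain $b_1\ne b_2$, and (a) holds for the earlier channel.

If $b_1=b_2=\infty$, then (b) holds for one of the players except on the two hyperplanes $\kappa_1/R_1=\pm\kappa_2/R_2$. The same argument applies within the space of \emph{hovering} initial states, for which $x'=y'=z'=0$ at $f_0$. On that space,
\begin{equation}\label{hover}
\kappa=(2+3e\cos f_0+e^2)\,x,
\end{equation}
and the coefficient is at least $(1-e)(2-e)>0$. This proves the first main result.

\begin{theorem}\label{th1}
Let $0\le e<1$, and let both players use the equilibrium strategies for admissible weights. If (a) or (b) holds for player $i$, then player $i$ wins for all sufficiently large $T$. One of these conditions holds for one of the players for almost every pair of initial states, and also for almost every pair of hovering initial states. Neither condition involves the weights.
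\end{theorem}

For hovering states, the coefficient in Eq.~\eqref{hover} cancels from Eq.~\eqref{law}. If also $e=0$, the uncontrolled radial coordinate is $x(f_0)(4-3\cos t)$, so channel $i$ is clear whenever its initial radial offset exceeds $R_i$ in magnitude. Condition (b) therefore takes the following form.

\begin{corollary}\label{cor}
Let the initial states be hovering, with radial coordinates $x_{a0}$ and $x_{d0}$. Assume either that both channels are clear, or that $e=0$ and $|x_{a0}|>R_1$. For admissible weights, the defender wins all sufficiently long games if it starts in the slab
\[
|x_{d0}-x_{a0}|<\frac{R_2}{R_1}\,|x_{a0}|,
\]
and the attacker wins all sufficiently long games if the reverse strict inequality holds.
\end{corollary}

\noindent\textit{Remark 2:} In orbital elements, Eq.~\eqref{law} compares $|\delta a_a|/R_1$ with $|\delta a_d-\delta a_a|/R_2$. If both channels are clear and these ratios differ, then the along-track separations, the out-of-plane motion, and the relative price of the two players' controls cannot change the eventual winner.

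\subsection{Winning Conditions in a Tie}

Assume now that both channels are clear and that
\begin{equation}\label{tie}
|\eta_1|/R_1=|\eta_2|/R_2=\gamma>0 .
\end{equation}
Take $f_f=\vartheta+2\pi N$, with $\vartheta$ fixed and $N$ an integer, so that $m_i$ does not depend on $N$. Define the periodic functions
\begin{equation}\label{chi}
D_i=-m_iw-2\eta_iF_\eta+F_\zeta\zeta_i,\qquad
a_i=\sgn(\eta_i)\,\frac{w\tp D_i}{R_i\|w\|},\qquad \chi=a_2-a_1 .
\end{equation}

By Proposition~\ref{pr2}, the game ends at an epoch $f_*=\min(f_1,f_2)$ in a window $|s-\ell|\le K$, where $\ell=\sqrt{T/(\gamma\omega)}$. On any such window, $(s/T)^2=O(1/T)$, and Eq.~\eqref{exp} reduces to
\[
\bm r_i=\eta_i\frac{s^2}{T}\Big(1-\frac sT\Big)w+\frac sTD_i+O(1/T).
\]
The first vector has norm bounded away from zero, and the second is $O(T^{-1/2})$. Expanding the norm gives
\begin{equation}\label{fine}
\frac{\|\bm r_i\|}{R_i}=\gamma\frac{s^2}{T}\Big(1-\frac sT\Big)\|w\|+\frac sTa_i(f)+O(1/T).
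\end{equation}
In particular,
\begin{equation}\label{diff}
\frac{\|\bm r_2(f_*)\|}{R_2}-\frac{\|\bm r_1(f_*)\|}{R_1}=\frac{\ell}{T}\left[\chi(f_*)+O(T^{-1/2})\right].
\end{equation}
The attacker wins exactly when the left side is positive, and the defender exactly when it is negative. If $e>0$, Proposition~\ref{pr2} gives $\chi(f_*)\to\chi(\pi)$, which decides the game unless $\chi(\pi)=0$.

If $e=0$, then $\|w\|\equiv1$, and the phase of $f_*$ must be tracked. Assume $\chi\not\equiv0$ and define
\begin{equation}\label{G}
\Psi(f)=f-\frac{\min\{a_1(f),a_2(f)\}}{2\gamma},\qquad
G(\theta)=\min\{f\in\mathbb R:\Psi(f)\ge\theta\}.
\end{equation}
Since $\Psi(G(\theta))=\theta$, the function $G$ is strictly increasing. Also, $G(\theta)-\theta$ is bounded and $2\pi$-periodic. Put $\theta_N=f_f-\ell-1/(2\gamma)$. Using $\gamma\ell^2=T$ in Eq.~\eqref{fine}, we obtain
\[
\min_i\frac{\|\bm r_i(f)\|}{R_i}-1=\frac{2\gamma\ell}{T}\left[\theta_N-\Psi(f)+O(T^{-1/2})\right].
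\]
Enlarge $K$ so that the window contains $G(\theta_N\pm1)$, and fix $\delta\in(0,1)$. The left side vanishes at $f_*$, and for large $N$ it is negative at $G(\theta_N+\delta)$. Hence, for large $N$,
\begin{equation}\label{squeeze}
G(\theta_N-\delta)\le f_*\le G(\theta_N+\delta).
\end{equation}

For $e=0$, the function $\chi$ is a constant plus a sinusoid, so it has at most two zeros per period. Thus all but countably many $\theta$ are continuity points of $G$ with $\chi(G(\theta))\ne0$. By Eqs.~\eqref{diff} and \eqref{squeeze}, each such $\theta$ lies in an open interval with the following property: for all large $N$ with $\theta_N$ in that interval modulo $2\pi$, the sign of $\chi(G(\theta))$ gives the winner.

Fej\'er's theorem \cite[Ch.~1, Cor.~2.1]{kn} states that $h(N)$ is uniformly distributed modulo $1$ if $h'(x)\to0$ monotonically and $x|h'(x)|\to\infty$. It shows that
\[
\theta_N\equiv\vartheta-\frac1{2\gamma}-\sqrt{\frac{\vartheta-f_0+2\pi N}{\gamma}}\pmod{2\pi}
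\]
is uniformly distributed modulo $2\pi$.

Take any compact set of the above continuity points on which $\chi\circ G<0$, and cover it by finitely many of the intervals. Letting the compact set grow, we find that the lower density of the defender's wins is at least
\begin{equation}\label{dens}
P_d=\frac1{2\pi}\operatorname{meas}\{\theta\in[0,2\pi):\chi(G(\theta))<0\}.
\end{equation}
Likewise, the lower density of the attacker's wins is at least $1-P_d$. The two sets of integers are disjoint, so both densities exist and equal these bounds. We summarize.

\begin{theorem}\label{th2}
Let the weights be admissible, let both channels be clear, let Eq.~\eqref{tie} hold, and let $f_f=\vartheta+2\pi N$.
\begin{enumerate}[label=(\arabic*)]
\item For $0<e<1$, the attacker wins for all large $N$ if $\chi(\pi)>0$, and the defender wins for all large $N$ if $\chi(\pi)<0$.
\item For $e=0$ and $\chi\not\equiv0$, the integers $N$ for which the defender wins have natural density $P_d$, and those for which the attacker wins have natural density $1-P_d$.
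\end{enumerate}
\end{theorem}

\noindent\textit{Limitation:} These results concern equilibrium play in the linear model. They do not cover singular terminal weights, and they leave some exceptional states undecided, such as clear states with $\kappa_1=\kappa_2=0$ and elliptic ties with $\chi(\pi)=0$. The game time beyond which they apply depends on the data, including the weights. It is not computed here and may be large. Physical use also requires the excursion of order $|\eta_i|T$ to be small compared with the orbit. Scaling the initial states and both radii by a common factor leaves the outcome unchanged, so the two requirements are compatible at sufficiently small length scales.

\section{Results and Discussion}\label{sec5}

This section applies the winning conditions to an escorting defender and to the example of Ref.~\cite{fu}. No simulation is used.

\subsection{An Escorting Defender}

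Suppose that $R_1=R_2=R$, that the attacker drifts, and that the defender starts on a periodic relative orbit. Thus $\kappa_1\ne0$ and $\kappa_1+\kappa_2=0$. We call such initial states \emph{escort states}. They always satisfy Eq.~\eqref{tie}, so this natural deployment is a tie.

Take $T=2\pi N$, and put $\sigma=\sgn\eta_1$, $m=m_1+m_2$, and $\zeta_d=\zeta_1+\zeta_2$. Equation \eqref{chi} becomes
\begin{equation}\label{chiesc}
\chi=\frac{\sigma}{R}\left(m\|w\|-\frac{w\tp F_\zeta\zeta_d}{\|w\|}\right).
\end{equation}
Let $g\tp$ be the second row of $F^{-1}(f_f)$, and let $k_d=k_1(1)+k_2(1)$. Adding the two relations in Eq.~\eqref{term} gives, with all matrices evaluated at $f_f$,
\begin{equation}\label{mesc}
m=-r_a\,g\tp S_a^{-1}F\itp k_1(1)-r_d\,g\tp(S_{da}^{-1}-S_a^{-1})F\itp k_d-[\Gamma k_d]_2 .
\end{equation}
Hence $\sigma\chi(\pi)$ is a linear form on the space $\kappa_1+\kappa_2=0$. This form is not zero. Indeed, for $X_d(f_0)=0$ and $\zeta_1=0$, we have $\zeta_d=0$, $k_d=0$, and
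\[
m=-\frac{2r_a\eta_1}{h_\eta}\,g\tp S_a^{-1}g\ne0 .
\]
For $e>0$, Theorem~\ref{th2} therefore decides every escort state with clear channels outside one hyperplane.

Now let $e=0$, $S_a=s_aI$, and $S_{da}=s_{da}I$. Let the attacker start on a coplanar circular orbit with radial offset $x_{a0}$, so that $\zeta_1=0$ and $\eta_1=-\frac32x_{a0}$. The defender's uncontrolled radial motion is a sinusoid with amplitude $A_d=(x_{d0}^2+x_{d0}'^{\,2})^{1/2}$. Denote its derivative by $V_d(f)$. If $|x_{a0}|>A_d+R$, the radial separations alone make both channels clear.

Appendix B shows that $a_1$ is constant and that $\chi=\sigma(m-2V_d(f))/R$, where
\begin{equation}\label{mcirc}
\begin{gathered}
m=15\,\varepsilon_ax_{a0}+\frac{48}{5}\,\varepsilon_dx_{d0}-\frac{12}{5}\,x_{d0}',\\
\varepsilon_a=\frac{r_a}{\beta^2s_a},\qquad
\varepsilon_d=\frac{r_d}{\beta^2}\Big(\frac1{s_{da}}-\frac1{s_a}\Big).
\end{gathered}
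\end{equation}
Thus $\Psi=f-[a_1+\min(0,\chi)]/(2\gamma)$. Since $|\chi'|\le2A_d/R<2\gamma$, the function $\Psi$ is strictly increasing and $G=\Psi^{-1}$.

If $|m|<2A_d$, then $\chi<0$ on one arc per period, of length $2\arccos(\sigma m/(2A_d))$. The function $\Psi-f$ has the same value at both ends of this arc, so $\Psi$ preserves its length. Equation \eqref{dens} now gives the following result.

\begin{theorem}\label{th3}
Consider escort states, admissible weights, and games of $N$ whole revolutions.
\begin{enumerate}[label=(\arabic*)]
\item Let $0<e<1$. For every escort state with clear channels outside one hyperplane, the same player wins for all large $N$.
\item Let $e=0$, $S_a=s_aI$, and $S_{da}=s_{da}I$. Suppose that the attacker starts on a coplanar circular orbit with $|x_{a0}|>A_d+R$, and that $|m|<2A_d$ in Eq.~\eqref{mcirc}. Then the defender wins for a set of $N$ of natural density
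\[
P_d=\frac1\pi\arccos\left(-\frac{m\,\sgn x_{a0}}{2A_d}\right)\in(0,1),
\]
and the attacker wins for a set of natural density $1-P_d$. In particular, the winner changes infinitely often.
\end{enumerate}
\end{theorem}

For example, Ref.~\cite{fu} uses $p=10^4$ km, $r_a=5\times10^9$, $r_d=3\times10^9$, $s_a=1$, $s_{da}=10^{-3}$, and $R=0.01$ km. These give $\varepsilon_a\approx7.94\times10^{-4}$ and $\varepsilon_d\approx0.476$. Take $e=0$, $x_{a0}=0.04$ km, $x_{d0}=0.01$ km, and
\[
x_{d0}'=4\varepsilon_dx_{d0}+\tfrac{25}{4}\varepsilon_ax_{a0}\approx0.0192\ \text{km/rad}.
\]
Then $m=0$ and $A_d\approx0.0217$ km, so each player wins with density exactly $1/2$.

\medskip
\noindent\textit{Remark 3:} The alternation persists under small changes of the escort state. The radial separations, the sign change of $\chi$, and the bounds $|a_i'|<2\gamma$ all survive such changes. These bounds make $\Psi$ and its inverse Lipschitz, so $0<P_d<1$ still holds. In this example, the winner therefore fails to settle on an open set of escort states when $e=0$. Part (1) rules this out among clear escort states for every $e>0$.

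\subsection{Effects of Eccentricity for Hovering States}

In the example of Ref.~\cite{fu}, $f_0=0$, the attacker hovers at $[0,20,0]$ km, and the defender hovers at $[-2,0,0]$ km. Thus $\kappa_1=0\ne\kappa_2$, and condition (b) holds for the attacker as soon as channel 2 is clear. We verify this for every eccentricity.

Define
\[
Y(f)=6\rho^2\int_0^f\frac{1-\cos\theta}{\rho(\theta)^3}\,\mathrm d\theta,
\qquad\text{so that}\qquad
\rho Y'+2e\sin f\;Y=6(1-\cos f).
\]
Applying $\mathrm d^2/\mathrm df^2+1$ to the last identity gives $\rho Y'''+(4\rho-3)Y'=6$. Also, $Y=Y'=Y''=0$ at $f=0$. By Eq.~\eqref{TH}, the uncontrolled motion of channel 2 is therefore
\[
x=-2-Y',\qquad y=-20+2Y,\qquad z=0\qquad(\text{km}).
\]

For $0\le f<\pi$, the identity $1-\cos\theta=\tan(\theta/2)\sin\theta$ gives
\[
2eY\le6\rho^2\tan(f/2)\left[\rho^{-2}-(1+e)^{-2}\right]\le6\tan(f/2).
\]
Hence $Y'\ge0$ and $|x|\ge2$ on this interval.

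For $f\ge\pi$, we have $Y(f)\ge Y(\pi)$, because $\rho\ge1-e$ and the integrand is nonnegative. Changing to the eccentric anomaly $E$,
\[
Y(\pi)=\frac{6(1-e)^2(1+e)}{(1-e^2)^{5/2}}\int_0^\pi(1-\cos E)(1-e\cos E)\,\mathrm dE
=\frac{3\pi(2+e)}{(1+e)\sqrt{1-e^2}}\ge\frac{9\pi}{2}.
\]
Hence $y\ge9\pi-20>8$. The uncontrolled separation is thus always at least $2$ km, and Theorem~\ref{th1} applies.

\begin{corollary}
For the initial states and radii of the example in Ref.~\cite{fu}, the attacker wins all sufficiently long games, for every $0\le e<1$ and all admissible weights.
\end{corollary}

This is a long-horizon counterpart of the one-revolution observation in Ref.~\cite{fu}. That paper also found that capture occurred earlier as $e$ increased from $0.2$ to $0.5$. For a drifting attacker in a long game, the leading term of the capture epoch is not monotone in $e$. If the attacker hovers at $f_0=0$ with $x_{a0}\ne0$ and its channel is clear, Proposition~\ref{pr2} gives
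\[
f_f-f_1=\sqrt{\frac{R_1T}{3|x_{a0}|}\cdot\frac{(1+e)^{3/2}(1-e)^{1/2}}{2+e}}+O(1).
\]
The derivative of the leading term in $e$ has the sign of $1-3e-e^2$. To leading order, the attacker therefore reaches the capture radius earliest at $e=(\sqrt{13}-3)/2\approx0.303$.

\section{Conclusion}\label{sec6}

We have determined the winner of long LQ TAD games in the linear elliptic-orbit model, for admissible weights and almost every initial state. Either uncontrolled motion decides the game, or the player whose channel has the smaller semi-major-axis offset, measured in units of its own radius, wins. The weights do not enter this rule, and for hovering states the comparison does not involve the eccentricity. In the tie produced by an escorting defender with clear channels, any positive eccentricity fixes the end of the game near apoapsis, and the winner over whole revolutions almost always settles down. On a circular orbit the winner can change indefinitely, with a density that we have computed.

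\section*{Appendix A: Existence of the Equilibrium}

Let $\Omega(f_f,f)$ be the state transition matrix, and let
\[
W=\int_f^{f_f}\Omega(f_f,\theta)BB\tp\Omega(f_f,\theta)\tp\,\mathrm d\theta .
\]
By controllability, $W\succ0$ for $f<f_f$. Differentiation shows that the Riccati equation of Ref.~\cite{fu} is solved by $\diag(\Omega,\Omega)\tp Z^{-1}\diag(\Omega,\Omega)$, provided that
\[
Z=\begin{bmatrix}S_a^{-1}+W/r_a&-W/r_a\\-W/r_a&-S_{da}^{-1}+W/r_a-W/r_d\end{bmatrix}
\]
is invertible on $[f_0,f_f]$. This is clear at $f_f$. For $f<f_f$, the upper-left block is positive definite, and its Schur complement is
\[
(S_a+r_aW^{-1})^{-1}-S_{da}^{-1}-W/r_d .
\]
The first term is smaller than both $S_a^{-1}$ and $W/r_a$. Either alternative in Eq.~\eqref{adm} therefore makes the Schur complement negative definite. The Riccati solution thus exists on the whole interval, and the usual completion of squares shows that the associated feedback strategies form a saddle point \cite{basar}.

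\section*{Appendix B: Coefficients for the Circular Orbit}

For $e=0$, put $U=-3x-2y'$ and $V=x'$. Then $\xi=y-2x'$ and $\eta=-6x-3y'$. The in-plane components of $\zeta$ are $U\cos f-V\sin f$ and $U\sin f+V\cos f$. Consequently,
\[
(F^{-1}B)\tp=\beta\begin{bmatrix}
-2&0&-\sin f&\cos f&0&0\\
0&-3&-2\cos f&-2\sin f&0&0\\
0&0&0&0&-\sin f&\cos f
\end{bmatrix}.
\]
The mean $\bar H=\beta^2\diag(4,9,\frac52,\frac52,\frac12,\frac12)$ is already diagonal, so no further change of coordinates is needed.

For $j\ge2$, the entry $\Gamma_{2j}$ is the zero-mean primitive of $H_{2j}-\bar H_{2j}$. Thus
\[
[\Gamma_{22},\dots,\Gamma_{26}]=\beta^2[0,\ 6\sin f,\ -6\cos f,\ 0,\ 0].
\]
Taking gradients with respect to $X$, we have $g=\nabla\eta$ and
\[
g\tp\nabla\eta=45,\qquad g\tp\nabla U=24,\qquad g\tp\nabla V=0 .
\]
For the vector $k(1)$ associated with any initial state by Eq.~\eqref{k}, it follows that
\[
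g\tp F\itp k(1)=\frac{10\eta-\frac{48}{5}U}{\beta^2},\qquad [\Gamma k(1)]_2=\frac{12}{5}V .
\]
Here $U$ and $V$ are evaluated on the uncontrolled solution at $f_f$. Since $T=2\pi N$, they equal their initial values.

For the attacker, $\eta=-\frac32x_{a0}$ and $U=V=0$. For the defender, $\eta=0$, $U=x_{d0}$, and $V=x_{d0}'$. Substitution into Eq.~\eqref{mesc} gives Eq.~\eqref{mcirc}.

Finally, $w=[0,1,0]\tp$, $F_\eta=[-\frac23,0,0]\tp$, and $w\tp F_\zeta\zeta_d=2V_d(f)$. Hence $a_1=-\sigma m_1/R$ is constant, and Eq.~\eqref{chiesc} gives $\chi=\sigma(m-2V_d(f))/R$.

\end{document}
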